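# A Combinatorial Characterization of Open-Ended Gaussian Process Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Open-ended environments are meant to let an agent keep learning useful things indefinitely. Xu, Zhu and Van Roy recently formalized this through the growth of the bit-equivalent of reward, and gave examples of environments that are and are not open-ended. We give a necessary and sufficient condition for all Gaussian process bandits with bounded mean and variance. Such a bandit is open-ended if and only if its kernel, viewed as a class of functions, has sequential fat-shattering dimension of the largest possible order, $\eta^{-2}$ at scale $\eta$. The condition does not involve the noise level or the mean. Whenever it holds, an agent that keeps one bit from each exploratory observation achieves open-ended learning. As consequences, stationary kernels on Euclidean space that vanish at infinity are never open-ended, however slowly they decay, while some analytic stationary kernel on the real line is open-ended.

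## 1 Introduction

Which environments allow an agent to keep improving by learning? Xu, Zhu and Van Roy [2026] made this question precise. They price each level of expected reward by the least information about the environment needed to reach it, which they call its *bit-equivalent*. An environment is open-ended if some agent can make this price grow linearly in time, on average. They show that several classical bandits are not open-ended. They also construct a linear-Gaussian bandit with unbounded variance that is, and solve it by Thompson sampling with a hand-designed sequence of learning targets.

That work gives no criterion separating the two kinds of environment, and its information measures cannot supply one. Consider a linear bandit with independent standard Gaussian coefficients and Gaussian noise, whose action set is either the standard basis of $\ell_2$ or the unit ball of $\ell_2$. The two environments have the same maximal information gain at every horizon. In both, reward $\rho$ costs $(1+o(1))\rho^2/2$ nats. Only the second is open-ended.

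We give a criterion for every Gaussian process bandit with bounded mean and variance, with no assumption of compactness, smoothness or symmetry. The criterion comes from adversarial online learning. The functions $k(\cdot,a)$ lie in the unit ball of a Hilbert space, so the perceptron bound limits an adversary to $\eta^{-2}$ forced prediction errors of size $\eta$. We prove that **the bandit is open-ended exactly when this bound is tight up to a constant factor.** The tree that the adversary uses to force errors also tells the agent how to explore.

**Contributions.**

1. We characterize open-endedness for bounded Gaussian process bandits. We show that it is also equivalent to optimal cumulative reward of order $T^{3/2}$ (Theorem 2).
2. We give one agent, tree bisection, that achieves open-ended learning in every open-ended environment of this class. It needs no learning targets or confidence widths (Section 3.3).
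3. We apply the criterion to kernels with decaying correlations, to stationary kernels and to isotropic kernels. We also show that adaptive exploration can raise the bit-equivalent from $O(\log T)$ to $\Omega(T)$ (Section 4).

## 2 Problem Formulation

Logarithms are natural. We write $u_T=\Omega(v_T)$ when $\liminf_T u_T/v_T>0$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\varphi_s$ is the density of $\mathcal N(0,s^2)$.

Let $\mathcal A$ be a standard Borel space of actions, with a measurable mean $m:\mathcal A\to\mathbb R$ and a measurable feature map $\psi:\mathcal A\to\ell_2$. The unknown parameter $\theta$ has independent $\mathcal N(0,1)$ coordinates. Put
$$f(a)=\sum_i\theta_i\psi_i(a),\qquad k(a,a')=\langle\psi(a),\psi(a')\rangle,\qquad \bar r_\theta(a)=m(a)+f(a),$$
with $f(a)=0$ where the series diverges. This represents every kernel on a countable set and every continuous kernel on a Polish space.

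In round $t\ge0$, an agent $\pi$ chooses $A_t$ using the history $H_t=(A_0,R_1,\dots,A_{t-1},R_t)$ and independent randomness. It observes $R_{t+1}=\bar r_\theta(A_t)+W_{t+1}$, where the $W_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. We call this Gaussian process bandit **bounded** if, for some $M<\infty$,
$$|m(a)|\le M\quad\text{and}\quad k(a,a)\le1\qquad\text{for all }a.$$
The function $f$ itself may be unbounded. Bandits are bounded unless we say otherwise.

**Definition 1 (Open-endedness; Xu et al., 2026).** The bit-equivalent and its average are
$$B_\rho=\inf_{A:\ \mathbb E[\bar r_\theta(A)]\ge\rho}\mathbb I(\theta;A),\qquad \overline B_T(\pi)=\frac1T\sum_{t=0}^{T-1}B_{\mathbb E_\pi[R_{t+1}]}.$$
An agent achieves open-ended learning if $\overline B_T(\pi)=\Omega(T)$. The environment is open-ended if such an agent exists.

Our criterion uses binary trees. Their nodes are strings over $\{-1,+1\}$. We write $u\preceq v$ when $u$ is a prefix of $v$, and $vb$ for the string $v$ followed by the sign $b$.

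**Definition 2 (Kernel dimension).** A *tree of depth $n$ and margin $\eta\ge0$* assigns a probe $x_v\in\mathcal A$ and a number $\tau_v$ to each string $v$ of length less than $n$, and an action $y_z\in\mathcal A$ to each leaf $z\in\{\pm1\}^n$, such that
$$b\,\big(k(x_v,y_z)-\tau_v\big)\ge\eta\qquad\text{whenever }vb\preceq z. \tag{1}$$
For $\eta>0$, let $d(\eta)$ be the largest depth of a tree of margin $\eta$. For $n\ge1$, let $\eta_n$ be the supremum of the margins of trees of depth $n$.

Each probe thus has larger covariance with every leaf on its right than with any leaf on its left. Both $d(\eta)$ and $\eta_n$ are nonincreasing. Up to a factor of two in the scale, $d$ is the sequential fat-shattering dimension [Rakhlin et al., 2015] of the class $\{k(\cdot,a):a\in\mathcal A\}$.

The next lemma is a form of the perceptron bound [Novikoff, 1962].

**Lemma 1.** In a tree of depth $n$ and margin $\eta>0$, let $\bar\psi_v$ be the average of $\psi(y_z)$ over leaves $z\succeq v$. For all $w\in\ell_2$ and $s\le n$, some $v$ of length $s$ has $\|\bar\psi_v-w\|^2\ge s\eta^2$. Hence $n\eta^2\le r^2$ if the leaf features lie in a ball of radius $r$. In particular, $d(\eta)\le\eta^{-2}$.

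*Proof.* Write $\bar\psi_{vb}=\bar\psi_v+b\Delta_v$. Averaging (1) gives $\langle\psi(x_v),\Delta_v\rangle\ge\eta$, so $\|\Delta_v\|\ge\eta$. One of the two signs therefore has $\|\bar\psi_{vb}-w\|^2\ge\|\bar\psi_v-w\|^2+\eta^2$. Follow such signs from the root. ∎

## 3 The Kernel Dimension Determines Open-Endedness

**Theorem 2 (Characterization of open-endedness).** For a bounded Gaussian process bandit, the following are equivalent.

- (a) The environment is open-ended.
- (b) $\liminf_{\eta\downarrow0}\eta^2d(\eta)>0$.
- (c) The tree bisection agent of Section 3.3 achieves open-ended learning.
- (d) Some agent has $\mathbb E_\pi[R_{t+1}]=\Omega(\sqrt t)$.
- (e) $\sup_\pi\mathbb E_\pi\big[\sum_{t<T}R_{t+1}\big]=\Omega(T^{3/2})$.

Moreover, $\sup_\pi\overline B_T(\pi)=o(T)$ if and only if $d(\eta)=o(\eta^{-2})$.

Within the bounded class, open-endedness therefore does not depend on $\sigma$ or $m$. It survives the addition of new actions, although these can lower $B_\rho$. It is also unchanged when $k$ is replaced by a kernel $h\circ k$ with $h$ increasing and bi-Lipschitz, such as $e^{k-1}$.

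The next three subsections state the ingredients, and Section 3.4 combines them. Longer proofs are in Appendix A.

### 3.1 The price of reward

**Lemma 3 (Bit-equivalent bounds).**

- (i) For every $\rho$, $B_\rho\ge\frac12(\rho-M)_+^2$.
- (ii) If $\psi(\mathcal A)$ is not totally bounded, then $B_\rho\le C(1+\rho_+^2)$ for some $C<\infty$ and all $\rho$.
- (iii) If $\psi(\mathcal A)$ is totally bounded, then $\sup_\pi\overline B_T(\pi)=o(T)$.

Part (iii) contains the Gaussian process bandits that Xu et al. show to be non-open-ended. In every other case the price of reward is quadratic. The question is then whether $n$ observations suffice to find an action worth a constant multiple of $\sqrt n$.

### 3.2 Every agent fails when trees are shallow

**Theorem 4 (Reward upper bound).** Let $n\ge1$ and $0<\epsilon\le1/2$, and suppose that $d(\epsilon/\sqrt n)\le\epsilon^2n$. Then for all agents and all $t\le n$,
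$$\mathbb E_\pi[R_{t+1}]\le M+\Big(4+\frac{14}{\sigma}\Big)\,\epsilon\log\frac e\epsilon\,\sqrt n.$$

The posterior mean of an action depends on the action only through its prior mean and its covariances with past actions. When trees are shallow, a small family of rules predicts those covariances online. Each rule yields a martingale, and the maximum of these martingales bounds the reward.

The usual covering bound [Rakhlin et al., 2015] loses a factor $\log n$, which would make this argument vacuous. We remove that factor by applying Lemma 1 at all coarser scales.

### 3.3 Tree bisection achieves open-ended learning

Fix a tree and $p\in(0,1)$. A **descent** starts at the root. At node $v$ it plays $x_v$ once. It moves right if the reward exceeds a cutoff, and left otherwise. The cutoff is the number for which
$$\mathbb P(\text{move right at }v\mid\text{reach }v)=p.$$
The cutoffs are deterministic and are defined recursively from the root. The descent remembers only its current node, and it returns the action $Y$ at the leaf it reaches.

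**Theorem 5 (Value of a descent).** Consider any Gaussian process bandit, bounded or not, and a tree of depth $n$ and margin $\eta$ whose probes satisfy $k(x_v,x_v)\le1$. Then
$$\mathbb E[f(Y)]\ge\frac{2\varphi(\Phi^{-1}(p))}{\sqrt{1+\sigma^2}}\;n\eta.$$

The theorem assumes nothing about the correlations among the probes. For $p=1/2$ the numerator is $\sqrt{2/\pi}$, and the bound is attained by the features $\psi(x_v)=\mathbf e_{|v|+1}$ and $\psi(y_z)=z/\sqrt n$.

**Tree Bisection (TB).** The agent works in phases $j=0,1,\dots$. In phase $j$ it takes a tree of depth $2^j$ and margin at least $\eta_{2^j}/2$. It descends this tree with $p=1/2$, using only even rounds and ignoring data from earlier phases. In each odd round it plays the action returned by the latest completed descent.

**Corollary 6.** For every odd $t$, TB satisfies
$$\mathbb E[R_{t+1}]\ge-M+\frac{t\,\eta_t}{21\sqrt{1+\sigma^2}}.$$

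*Proof.* Before round $t$, the agent has made $q=(t+1)/2$ probes. The depth $n$ of its latest completed descent satisfies $2n-1\le q\le4n-2$. Hence $t/8\le n\le t$. Apply Theorem 5 with margin $\eta_n/2\ge\eta_t/2$, and use $16\sqrt{\pi/2}<21$. ∎

Theorem 5 also applies to the insatiable linear bandit of Xu et al. There the actions are finitely supported binary vectors, with $\psi(a)=a$ and $m(a)=-\|a\|_1$. Coordinate probes, with the binary vectors of length $n$ as leaves, give margin $1/2$. A descent earns at least
$$n\Big(\varphi(\Phi^{-1}(p))/\sqrt{1+\sigma^2}-p\Big),$$
and the coefficient of $n$ is positive for small $p$. With their bound $B_\rho\ge2\rho$, the same phase schedule recovers their open-endedness theorem.

### 3.4 Proof of Theorem 2

By the definitions and monotonicity, (b) is equivalent to $\delta:=\inf_n\sqrt n\,\eta_n>0$.

**(b) ⇒ (c) ⇒ (a).** Corollary 6 and Lemma 3(i) show that TB has bit-equivalent $\Omega(t)$ along odd rounds. The other rounds contribute nonnegative terms.

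**(b) ⇒ (d) ⇒ (e).** Put $c=\delta/\sqrt{2\pi(1+\sigma^2)}$ and $P=\lceil16/c\rceil$. Draw $U$ uniformly from $\{0,\dots,P-1\}$. Run TB with its probes in the rounds congruent to $U$ modulo $P$, and play the latest returned action in the other rounds.

Fix $t\ge P$ and condition on $U$. The number $q$ of earlier probes satisfies $\lfloor t/P\rfloor\le q\le2t/P$.

- If $t$ is not a probing round, the latest completed descent has depth at least $(q+2)/4\ge t/(4P)$. By Theorem 5, $f(A_t)$ has mean at least $(c/2)\sqrt{t/P}$.
- If $t$ is a probing round, $A_t$ takes at most $2^q$ values. By the Gaussian maximal inequality, $f(A_t)$ has mean at least $-\sqrt{2q\log2}\ge-2\sqrt{t/P}$.

The second case has probability $1/P\le1/2$. Therefore
$$\mathbb E[R_{t+1}]\ge-M+\Big(\frac c4-\frac2P\Big)\sqrt{t/P}\ge-M+\frac c8\sqrt{t/P}.$$
This proves (d), and summing over $t$ proves (e).

**If (b) fails, then (a) and (e) fail.** Fix $\epsilon\in(0,1/2]$. There are arbitrarily small $\eta\le\epsilon$ with $\eta^2d(\eta)\le\epsilon^4/2$. For $n=\lfloor\epsilon^2/\eta^2\rfloor$,
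$$d(\epsilon/\sqrt n)\le d(\eta)\le\frac{\epsilon^4}{2\eta^2}\le\epsilon^2n.$$
Thus Theorem 4 applies for infinitely many $n$. Letting $\epsilon\downarrow0$ gives
$$\liminf_{n\to\infty}\ \frac1{\sqrt n}\sup_\pi\max_{t\le n}\big(\mathbb E_\pi[R_{t+1}]\big)_+=0. \tag{2}$$
This rules out (e). It also rules out (a): use Lemma 3(iii) if $\psi(\mathcal A)$ is totally bounded, and use (2) with Lemma 3(ii) otherwise.

**The final assertion.** If $d(\eta)=o(\eta^{-2})$, then for each $\epsilon$ Theorem 4 applies to all large $n$. So (2) holds as a limit, and Lemma 3 gives $\sup_\pi\overline B_T(\pi)=o(T)$. Otherwise $\sqrt n\,\eta_n$ is bounded below by a positive constant along a subsequence. Applying Corollary 6 and Lemma 3(i) to the odd $t\in[n/2,n)$ shows that TB has $\limsup_n\overline B_n/n>0$. ∎

Lemma 3(i) and Jensen's inequality give one more consequence. In an open-ended bounded Gaussian process bandit, *every* agent that earns a constant fraction of the optimal cumulative reward achieves open-ended learning.

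## 4 Open-Ended and Non-Open-Ended Kernels

Theorem 2 lets us decide open-endedness without analyzing any agent. Table 1 lists the cases treated here. The proofs of Theorems 7 and 10 are in Appendix B.

**Table 1.** Applications of the criterion.

| Kernel | $d(\eta)$ | Open-ended? |
|---|---|---|
| Independent Gaussian arms | $o(\eta^{-2})$ | No [Theorem 7] |
| Continuous and stationary on Euclidean space, vanishing at infinity | $o(\eta^{-2})$ | No [Theorem 7] |
| An analytic stationary kernel on $\mathbb R$ | $\Theta(\eta^{-2})$ | Yes [Theorem 8] |
| Squared exponential or Matérn on the unit sphere of $\ell_2$ | $\Theta(\eta^{-2})$ | Yes [Corollary 9] |
| Path kernel on a binary tree | $\Theta(\eta^{-2})$ | Yes [Theorem 10] |

### 4.1 Decaying correlations rule out open-endedness

Xu et al. suggest that weak coupling between arms prevents open-endedness. For bounded Gaussian process bandits, a purely qualitative form of weak coupling is enough.

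Call a kernel **local** if for each $c>0$ there is a finite $N(c)$ such that, for every action $a$, the set $\{\psi(a'):k(a,a')\ge c\}$ can be covered by $N(c)$ balls of radius $c$.

**Theorem 7 (Local kernels).** A local kernel has $d(\eta)=o(\eta^{-2})$. Consequently $\sup_\pi\overline B_T(\pi)=o(T)$.

Independent arms are local, with $N(c)=1$. So is any continuous stationary kernel on a Euclidean space that tends to zero at infinity. Indeed, the actions having covariance at least $c$ with $a$ lie in a closed ball of fixed radius around $a$. The feature images of these balls are compact and mutually isometric. No rate of decay is required.

### 4.2 Open-ended environments with bounded variance

Without decay, even one dimension and an analytic kernel allow open-endedness.

**Theorem 8 (An open-ended process on the line).** There is a real-analytic stationary kernel on $\mathbb R$, with unit variance, whose bandit is open-ended.

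*Proof.* There is a Cantor set $E\subset\mathbb R$ on which every continuous function of modulus one is a uniform limit of characters $\omega\mapsto e^{ia\omega}$. Such a set is called a Kronecker set [Rudin, 1962, Section 5.2].

Identify $E$ homeomorphically with $\{\pm1\}^{\mathbb N}$. Let $\chi_1,\chi_2,\dots$ be the coordinate functions, and let $\mu$ make them independent fair signs. Define
$$k(a,a')=\int_E\cos\big((a-a')\omega\big)\,d\mu(\omega).$$
This kernel is analytic because $E$ is compact.

Fix an odd $n$ and $\gamma>0$. Choose $x_s$ and $y_z$ whose characters are uniformly within $\gamma$ of $\chi_s$ and of $\operatorname{sign}\sum_{j\le n}z_j\chi_j$, respectively. By symmetry,
$$z_s\,k(x_s,y_z)\ge\frac1n\int\Big|\sum_{j\le n}\chi_j\Big|\,d\mu-2\gamma\ge\frac1{\sqrt{3n}}-2\gamma.$$
The last step uses Hölder's inequality in the form $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$.

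Use $x_s$ as the probe at every node of length $s-1$, with $\tau_v=0$. Letting $\gamma\downarrow0$ gives $\eta_n\ge1/\sqrt{3n}$ for all odd $n$, so (b) holds. ∎

Familiar kernels are open-ended in infinite dimension.

**Corollary 9 (Isotropic kernels).** On the unit sphere of $\ell_2$, let $k(a,a')=h(\langle a,a'\rangle)$, where $h(u)=\sum_j\beta_ju^j$ is nonconstant, $\beta_j\ge0$ and $h(1)\le1$. The bandit is open-ended.

*Proof.* For $n\ge4$, take
$$x_v=\frac{\mathbf e_0+\mathbf e_{|v|+1}}{\sqrt2},\qquad y_z=\frac{\mathbf e_0+n^{-1/2}\sum_{s\le n}z_s\mathbf e_s}{\sqrt2},\qquad\tau_v=h(1/2).$$
When $vb\preceq z$, the inner product of $x_v$ and $y_z$ is $1/2+b/(2\sqrt n)$. The margin is therefore at least $h'(1/4)/(2\sqrt n)$, and $h'(1/4)>0$. ∎

Every continuous rotation-invariant kernel on this sphere has a power series with nonnegative coefficients [Schoenberg, 1942]. The corollary thus covers the squared exponential and Matérn kernels.

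### 4.3 Open-ended learning can require adaptive exploration

In the examples above, the probes depend only on the depth, so they could be chosen in advance. This fails in general. Take $m=0$ and orthonormal vectors $\mathbf e_v$ indexed by all finite sign strings. The **path kernel** has actions $x_v$, and actions $y_z$ for nonempty $z$, with
$$\psi(x_v)=\mathbf e_v,\qquad\psi(y_z)=|z|^{-1/2}\sum_{vb\preceq z}b\,\mathbf e_v.$$

**Theorem 10 (Exponential adaptivity gap).** The path kernel is open-ended. However, if $A_0,\dots,A_{T-1}$ are fixed in advance, then for every rule choosing $A_T$ from $H_T$,
$$\mathbb E[R_{T+1}]\le1+\sqrt{2\log(3T^2+1)},\qquad\text{and hence}\qquad B_{\mathbb E[R_{T+1}]}=O(\log T).$$

Here each observation tells the agent which experiment is worth doing next. This is a simple instance of the stepping stones emphasized by Lehman and Stanley [2011].

## 5 Discussion

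### 5.1 Related work

**Open-endedness and learning targets.** The definition we use, and the question of how to explore without prescribed targets, are due to Xu et al. [2026]. An earlier definition rests on novelty and learnability [Hughes et al., 2024]. Learning targets and their rate-distortion analysis come from Russo and Van Roy [2022] and Arumugam and Van Roy [2021]. Lemma 3(i) is the selection-bias inequality of Russo and Zou [2016].

**Gaussian process optimization.** Maximal information gain underlies the standard regret upper bounds [Srinivas et al., 2010] and recent frequentist lower bounds [Ma and Scarlett, 2026]. As Section 1 shows, it cannot decide open-endedness. The work closest to our regime is that of Wüthrich et al. [2021]. For centered processes on $N$ points, they obtain roughly a $\sqrt{\log T/\log N}$ fraction of the expected maximum from $T$ noiseless evaluations. This is tight for independent arms, and they note that particular covariances may allow much more. Theorem 2 identifies the bounded kernels that allow reward of order $\sqrt T$ under noise. Optimization of isotropic fields in high dimension is well studied [Subag, 2021; Benning, 2025], and we include Corollary 9 as an illustration of the criterion.

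**Online learning.** Mistake trees and the version-space argument go back to Littlestone [1988]. Indexing predictors by the rounds in which they are corrected is due to Ben-David et al. [2009]. Rakhlin et al. [2015] developed the real-valued dimension and the sequential Sauer–Shelah lemma. Block et al. [2021] proved multiscale bounds for fractional covers, and Lemma 11 is an elementary relative of those bounds. What is new here is the equivalence between this adversarial dimension and Bayesian reward growth.

**Bisection.** Splitting at a posterior median is the idea behind the feedback code of Horstein [1963]. Our descent splits the predictive distribution of the next reward, and its guarantee comes from Gaussian integration by parts.

### 5.2 Conclusion and limitations

For bounded Gaussian process bandits, one combinatorial property of the kernel decides whether open-ended learning is possible and supplies a way to achieve it.

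There are three main limitations. First, TB needs the prior and the noise level, and we make no claim that its trees or cutoffs can be computed efficiently. Second, the proofs rely on Gaussianity. In particular, we do not settle the conjecture of Xu et al. for independent arms with arbitrary distributions.

Third, the necessity of (b) requires boundedness. Take $\mathcal A=\mathbb R$ and $\bar r_\theta(a)=a\theta_1-a^2/2$. The Gaussian rate-distortion formula gives $B_{(1-D)/2}=\frac12\log(1/D)$ for $0<D\le1$. Playing $e^t$ in each even round $t$, and the posterior mean in the next round, achieves $D\le\sigma^2e^{-2t}$. This one-parameter problem satisfies Definition 1 merely by amplifying its measurements. A characterization for unbounded environments would have to account for this second mechanism.

## A Proofs for Section 3

### A.1 Proof of Lemma 3

**(i)** Under the product of the laws of $\theta$ and $A$, the mean of $e^{\lambda f(A)}$ is at most $e^{\lambda^2/2}$. The Donsker–Varadhan inequality gives
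$$\lambda\,\mathbb E[f(A)]\le\mathbb I(\theta;A)+\lambda^2/2\qquad(\lambda>0).$$
Optimizing over $\lambda$ gives $\mathbb E[\bar r_\theta(A)]\le M+\sqrt{2\,\mathbb I(\theta;A)}$.

**(ii)** For some $\alpha>0$ there are actions $a_1,a_2,\dots$ whose features are pairwise at distance at least $\alpha$. Sudakov's inequality [Ledoux and Talagrand, 1991] gives $\mathbb E\max_{i\le N}f(a_i)\ge c_0\alpha\sqrt{\log N}$ for a universal $c_0>0$. The maximizing action carries at most $\log N$ nats. Take $N=\lceil\exp((\rho_++M)^2/(c_0\alpha)^2)\rceil$.

**(iii)** Let $K$ be the kernel matrix of $A_0,\dots,A_{T-1}$. By data processing and the chain rule,
$$\overline B_T(\pi)\le\mathbb I(\theta;H_T)=\tfrac12\,\mathbb E\log\det(I+K/\sigma^2).$$
Take an $\alpha$-net of $\psi(\mathcal A)$, of finite size $N$. Projecting the features onto its span and the orthogonal complement gives $K=K'+K''$, with both terms positive semidefinite. Here $K'$ has rank at most $N$ and trace at most $T$, while $K''$ has trace at most $\alpha^2T$. By concavity of $\log\det$,
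$$\log\det(I+K/\sigma^2)\le N\log(1+T/\sigma^2)+\alpha^2T/\sigma^2.$$
Divide by $T$, let $T\to\infty$, and then let $\alpha\downarrow0$. ∎

### A.2 Proof of Theorem 4

We first construct a small family of predictors for the kernel, and then use it to bound the posterior mean.

A *predictor* $\zeta$ is a sequence of maps $\zeta_s:\mathcal A^s\to\mathbb R$, for $1\le s\le n$. A family of predictors is an *$\alpha$-cover* if, for all actions $x_1,\dots,x_n,a$, some member satisfies
$$|\zeta_s(x_1,\dots,x_s)-k(x_s,a)|\le\alpha\qquad\text{for every }s\le n.$$
Let $\Lambda(u)=u\log(2en/u)$, with $\Lambda(0)=0$. This function is increasing on $[0,n]$.

**Lemma 11 (Multiscale cover).** For every integer $J\ge0$ there is a $2^{-J}$-cover $\mathcal C_J$ with
$$\log|\mathcal C_J|\le\sum_{j=1}^J\Lambda\big(\min\{n,d(2^{-j-1})\}\big).$$

*Proof.* Since $|k|\le1$, the zero predictor serves as $\mathcal C_0$. Let $\alpha=2^{-j}$. We refine each $\zeta\in\mathcal C_{j-1}$.

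For $V\subseteq\mathcal A$, let $\dim V$ be the largest depth of a tree of margin $\alpha/2$ whose leaf actions lie in $V$. The probes are unrestricted, and $\dim\emptyset=-1$.

A refined predictor maintains a set $V$, initially $\mathcal A$. At step $s$ it divides $[\zeta_s-2\alpha,\zeta_s+2\alpha]$ into consecutive closed intervals $I_1,\dots,I_4$ of length $\alpha$. Put
$$V_i=\{a\in V:k(x_s,a)\in I_i\}.$$

Suppose $V$ is nonempty. Two sets $V_i,V_{i'}$ with $i'\ge i+2$ cannot both have dimension $\dim V$. Their intervals are at least $\alpha$ apart, so joining their trees under the probe $x_s$ would give a deeper tree with leaves in $V$. Hence there is an adjacent pair of intervals such that both remaining indices have $\dim V_i<\dim V$. Select the first such pair. If $V$ is empty, select $I_1,I_2$.

A refinement is specified by at most $D=\min\{n,d(\alpha/2)\}$ *correction steps*, with one bit for each.

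- At an ordinary step, it predicts the common endpoint of the selected pair and leaves $V$ unchanged.
- At a correction step, the bit picks one of the two remaining intervals $I_i$. It predicts the midpoint of $I_i$ and replaces $V$ by $V_i$.

Given $x_1,\dots,x_n,a$, choose $\zeta\in\mathcal C_{j-1}$ with error at most $2\alpha$. Make a correction exactly when $k(x_s,a)$ lies outside the selected pair, and pick an interval containing it. All errors are then at most $\alpha$, and $a$ stays in $V$. Each correction lowers $\dim V$, so there are at most $D$ corrections.

Each $\zeta$ has at most $\sum_{i\le D}\binom ni2^i\le e^{\Lambda(D)}$ refinements, which completes the induction. ∎

*Proof of Theorem 4.* An agent can repeat $A_t$ until round $n$, so it suffices to bound $\mathbb E[f(A_n)]$. Put
$$\eta=\epsilon/\sqrt n,\qquad D=\epsilon^2n,\qquad\ell=\log(e/\epsilon).$$

**Step 1: the size of the cover.** Choose $J\ge0$ with $\eta\le2^{-J-1}<2\eta$, and let $\mathcal C=\mathcal C_J$. This is a $4\eta$-cover. By the hypothesis and Lemma 1,
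$$d(2^{-j-1})\le\min\{D,4^{j+1}\}\qquad(1\le j\le J).$$

An index with $4^{j+1}\ge D$ has $2^{j+1}\in[\sqrt D,1/\eta]$. There are at most $1+2\log_2(1/\epsilon)$ such indices, and each contributes at most $\Lambda(D)$. The other indices contribute at most
$$\sum_{i\ge0}\Lambda(4^{-i}D)\le\Lambda(D)\sum_{i\ge0}(1+i)4^{-i}\le2\Lambda(D).$$
Therefore
$$\log|\mathcal C|\le\big(3+2\log_2(1/\epsilon)\big)\,\epsilon^2n\log(2e/\epsilon^2)\le6\epsilon^2\ell^2n. \tag{3}$$

**Step 2: innovations.** For $1\le s\le n$, write $X_s=A_{s-1}$ and $O_s=R_s-m(X_s)$. Let $K$ be the kernel matrix of $X_1,\dots,X_n$. Take the Cholesky factorization $K+\sigma^2I=LL^\top$, with $L$ lower triangular. Row $s$ of $L^{-1}$ depends only on $X_1,\dots,X_s$, and $\|L^{-1}\|_{\rm op}\le1/\sigma$.

Put $\xi=L^{-1}O$ and $\mathbf k(a)=(k(X_s,a))_{s\le n}$. Actions are conditionally independent of $\theta$ given the history, so the Gaussian conditioning formulas remain valid for adaptive actions. They show that $\xi_s$ is standard normal given $(H_{s-1},X_s)$, and that
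$$\mathbb E[f(A_n)\mid H_n,A_n]=\langle L^{-1}\mathbf k(A_n),\xi\rangle,\qquad\|L^{-1}\mathbf k(a)\|^2\le k(a,a)\le1. \tag{4}$$

**Step 3: replacing the final action by a predictor.** Fix a sequence of actions whose features are dense in $\psi(\mathcal A)$. Let $\hat X_s$ be its first member with $\|\psi(\hat X_s)-\psi(X_s)\|\le\eta$. Evaluating predictors on these countably valued variables ensures measurability. For $\zeta\in\mathcal C$, define
$$u^\zeta=L^{-1}\big(\zeta_s(\hat X_1,\dots,\hat X_s)\big)_{s\le n}.$$
Since $L^{-1}$ is lower triangular, $u^\zeta_s$ depends only on $X_1,\dots,X_s$.

Some member of $\mathcal C$ predicts every $k(X_s,A_n)$ to within $5\eta$. Let $\zeta^*$ be the first such member. Then
$$\|u^{\zeta^*}-L^{-1}\mathbf k(A_n)\|\le5\epsilon/\sigma,\qquad\|u^{\zeta^*}\|\le r:=1+5\epsilon/\sigma.$$
Using (4) and $\mathbb E\|\xi\|\le\sqrt n$, we obtain
$$\mathbb E[f(A_n)]\le\frac{5\epsilon}\sigma\sqrt n+\mathbb E\langle u^{\zeta^*},\xi\rangle. \tag{5}$$

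**Step 4: a maximal inequality.** For each fixed $\zeta$ and $\lambda>0$, successive conditioning gives
$$\mathbb E\exp\big(\lambda\langle u^\zeta,\xi\rangle-\lambda^2\|u^\zeta\|^2/2\big)=1.$$
Bound the exponential for $\zeta^*$ by the sum over $\mathcal C$, and apply Jensen's inequality. This yields
$$\lambda\,\mathbb E\langle u^{\zeta^*},\xi\rangle\le\log|\mathcal C|+\lambda^2r^2/2.$$
Optimizing over $\lambda$ and using (3) gives $\mathbb E\langle u^{\zeta^*},\xi\rangle\le\sqrt{12}\,r\epsilon\ell\sqrt n$. Since $\epsilon\le1/2$ and $\ell\ge1$, substituting in (5) gives
$$\mathbb E[f(A_n)]\le(4+14/\sigma)\,\epsilon\ell\sqrt n.\qquad∎$$

### A.3 Proof of Theorem 5

We use two published facts.

- If $G$ is a Gaussian vector and $C$ is convex, then $x\mapsto\mathbb P(x+G\in C)$ is log-concave [Prékopa, 1973].
- If a density $q$ is $\varphi_s$ times a log-concave function, then the increasing map carrying $\mathcal N(0,s^2)$ to $q$ is 1-Lipschitz [Caffarelli, 2000].

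**Step 1: integration by parts.** Put $g_v=f(x_v)$. Give each internal node its own independent noise $W_v$, which does not change the law of the descent. Let $O_v=g_v+W_v$, and let $c_v$ be the cutoff at $v$ minus $m(x_v)$. Given $\theta$, the probability of reaching a node $u$ is
$$w_u(g)=\prod_{vb\preceq u}\Phi\Big(\frac{b(g_v-c_v)}\sigma\Big).$$

Regard this as a function of separate real variables $g_v$. It is smooth and has bounded derivatives. Gaussian integration by parts, which does not require a nonsingular covariance, gives
$$\mathbb E[f(Y)]=\sum_z\mathbb E[f(y_z)w_z(g)]=\sum_v\mathbb E\Big[\sum_{z\succeq v}k(x_v,y_z)\,\partial_vw_z(g)\Big]. \tag{6}$$

Fix $v$ and $b$. If $z\succeq vb$, then $b\,\partial_vw_z\ge0$. By (1),
$$\big(k(x_v,y_z)-\tau_v\big)\,\partial_vw_z\ge\eta\,b\,\partial_vw_z. \tag{7}$$
Also $\sum_{z\succeq vb}w_z=w_{vb}$ identically. Since $w_v$ does not involve the variable $g_v$,
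$$\sum_{z\succeq vb}\partial_vw_z=b\,w_v\,\varphi_\sigma(g_v-c_v).$$
Now sum (7) over $z$ and both signs. The terms involving $\tau_v$ cancel, leaving
$$\sum_{z\succeq v}k(x_v,y_z)\,\partial_vw_z\ge2\eta\,w_v\,\varphi_\sigma(g_v-c_v).$$
Let $q_v$ be the density of $O_v$ given that the descent reaches $v$. Taking expectations and substituting in (6) gives
$$\mathbb E[f(Y)]\ge2\eta\sum_v\mathbb P(\text{reach }v)\,q_v(c_v). \tag{8}$$

**Step 2: the density at the cutoff.** Unconditionally, $O_v\sim\mathcal N(0,s^2)$ with $s^2\le1+\sigma^2$. The descent reaches $v$ exactly when the vector $(O_u)_{u\prec v}$ lies in a fixed product $C$ of half-lines. By Gaussian regression, this vector equals $\beta O_v+G$, where $\beta$ is deterministic and $G$ is a nondegenerate Gaussian vector independent of $O_v$. Hence
$$q_v(x)\propto\varphi_s(x)\,\mathbb P(\beta x+G\in C).$$
The second factor is positive and smooth, and it is log-concave by the first fact. At the root it equals one.

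Let $S$ be the increasing map carrying $\mathcal N(0,s^2)$ to $q_v$. By the second fact,
$$q_v(S(x))=\varphi_s(x)/S'(x)\ge\varphi_s(x).$$
The cutoff is $c_v=S(s\Phi^{-1}(1-p))$. Therefore
$$q_v(c_v)\ge\frac{\varphi(\Phi^{-1}(p))}{\sqrt{1+\sigma^2}}.$$
Every descent visits exactly $n$ internal nodes, so $\sum_v\mathbb P(\text{reach }v)=n$. The theorem follows from (8). ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 7

We need the following tree form of the Sauer–Shelah lemma.

**Lemma 12.** Let $S$ be a set of leaves in a tree of depth $n$ and margin $\eta$. If $|S|>\sum_{i<h}\binom ni$, there is a tree of depth $h$ and margin $\eta$ whose leaf actions come from $S$.

*Proof.* Use induction on $n$. The cases $h=0$ and $n=0$ are immediate. Split $S$ at the root. If either part has more than $\sum_{i<h}\binom{n-1}i$ elements, apply the induction hypothesis to that part. Otherwise, by Pascal's rule, both parts have more than $\sum_{i<h-1}\binom{n-1}i$ elements. Each then supports a tree of depth $h-1$, and we join these at the root. ∎

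*Proof of Theorem 7.* Suppose $d(\eta)$ is not $o(\eta^{-2})$. Then for some $\kappa\in(0,1]$ and arbitrarily large $n$, there is a tree of depth $2n$ and margin $\eta$ with $n\eta^2\ge\kappa$.

By Lemma 1, some node $v$ of length $n$ has $\|\bar\psi_v\|^2\ge\kappa$. This squared norm is the average of $k(y_z,y_{z'})$ over pairs of leaves below $v$. So some leaf action $a$ has average covariance at least $\kappa$ with those $2^n$ leaves.

Put $c=\kappa/2$. Since $k\le1$, at least a fraction $c$ of those leaves have $k(a,y_z)\ge c$. By locality, one ball of radius $c$ contains the features of at least $c2^n/N(c)$ of them.

Let $h=\lceil n/3\rceil$. We have $\sum_{i<h}\binom ni=o(2^n)$. For large $n$, Lemma 12 applied below $v$ therefore gives a tree of depth $h$ and margin $\eta$ with all leaf features in that ball. Lemma 1 now gives
$$\kappa/3\le h\eta^2\le c^2=\kappa^2/4,$$
which is impossible. The bound on $\overline B_T$ follows from Theorem 2. ∎

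### B.2 Proof of Theorem 10

The actions $y_z$ with $|z|=n$, together with the probes $x_v$ and $\tau_v=0$, form a tree of margin $1/\sqrt n$. By Theorem 2, the bandit is open-ended.

Now fix the first $T$ actions. As in (4), the posterior mean of $f(a)$ is $\langle Q\psi(a),\xi\rangle$, where $\xi\sim\mathcal N(0,I_T)$ and $Q$ is a deterministic linear contraction into $\mathbb R^T$. Give each string $v$ the weight $\|Q\mathbf e_v\|^2$. The weights sum to at most $T$.

We mark nodes as follows. Choose a deepest node whose remaining subtree has weight at least $1/T$, mark it, and remove that subtree. Repeat while such a node exists. A deepest one can always be chosen, because the total weight beyond depth $s$ tends to zero as $s\to\infty$. At most $T^2$ nodes are marked.

When a node is marked, each remaining child subtree has weight less than $1/T$. So on any path from the root, the nodes after the last marked node have total weight less than $1/T$. The same bound holds for a path with no marked node.

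Let $F$ consist of the actions $x_v$ and $y_{vb}$, for marked $v$ and $b=\pm1$. Then $|F|\le3T^2$. We claim that every feature can be written as $\psi(a)=w+w'$, where $\|Qw'\|^2\le1/T$ and $w$ is either zero or $\lambda\psi(a')$ with $a'\in F$ and $\lambda\in[0,1]$.

- For $a=x_v$, either $v$ is marked or its weight is less than $1/T$.
- For $a=y_z$, split the sum defining $\psi(y_z)$ just after its last marked node $v$. The first part is $\sqrt{|vb|/|z|}\,\psi(y_{vb})$, where $vb\preceq z$. It is zero if no node is marked. The second part has at most $|z|$ terms, so Cauchy–Schwarz bounds $\|Qw'\|^2$ by their total weight.

It follows that
$$\mathbb E[f(A_T)]\le\frac{\mathbb E\|\xi\|}{\sqrt T}+\mathbb E\max\Big\{0,\ \max_{a'\in F}\langle Q\psi(a'),\xi\rangle\Big\}\le1+\sqrt{2\log(3T^2+1)}.$$
The features are not totally bounded, so Lemma 3(ii) gives $B_{\mathbb E[R_{T+1}]}=O(\log T)$. ∎
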